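# Strongly balanced functions without large parity subcubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that all Fourier coefficients of a Boolean function on $n$ bits vanish below level $n-d$. On how large a subcube must the function be a parity? We show that the least $d$ which allows it to avoid every such subcube of dimension $m$ is roughly $n/m^{1-1/\alpha}$, for all $m$ from polylogarithmic to $n/2$. Here $\alpha\in[\log_2 3,3]$ is the exponent relating minimum certificate complexity to degree. In particular, there are functions with $d=o(n)$ which look random on every affine subspace of dimension $\log^5 n$. This gives a strongly negative answer to a question of A. Kalai about learning juntas. A related construction gives graphs on $N$ vertices whose cliques and independent sets have size at most $(2+o(1))\log_2N$, and whose real rank is at most $2^{(\log N)^{0.631}}$.

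## 1 Introduction

### 1.1 Background and motivation

The standard way to find the relevant variables of a junta from random examples is to search for a nonzero Fourier coefficient of low degree. The search is slow when the target is *strongly balanced up to size $t$* for a large $t$, meaning that $\hat f(S)=0$ whenever $|S|<t$. Cryptographers call such functions $(t-1)$-resilient. The extreme example is parity, which is easily learned by linear algebra.

The algorithm of Mossel, O'Donnell and Servedio [16], and its improvement by G. Valiant [21], use the fact that functions near this extreme resemble parity in one respect: they have low degree over $\mathbf F_2$ (see also Siegenthaler [20]). Kalai proposed a second resemblance, recorded in [16]. If a function on $k$ bits is strongly balanced up to size $2k/3$, can it always be turned into a parity by fixing at most $2k/3$ bits? If so, a learner could guess the restriction and then solve a small linear system.

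Behind the constant $2/3$ lies a more general question, which does not seem to have been considered. *What is the trade-off between how strongly balanced a function is and the dimension of the largest subcube on which it is a parity?*

After multiplying by the parity of all the bits, this becomes a question about Boolean functions of low real degree. Decision trees have low degree and are constant on large subcubes. Random functions have no large constant subcubes, but have almost full degree. We want to know how random a Boolean function of low real degree can look.

### 1.2 Our results

We first answer Kalai's question with an explicit counterexample on 105 bits. We then show that the proposed statement fails by a wide margin. Let $\gamma=1-\log_32\approx0.369$. For any $m\ge\log^5n$ there is a function on $n$ bits which is strongly balanced up to size
$$n-\frac{n}{m^{\gamma}}\cdot\mathrm{polylog}(n)$$
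and which, on every affine subspace of dimension $m$, is nearly uncorrelated with all circuits of a given polynomial size. At one end of the range, a function can be strongly balanced up to size $n-o(n)$ and fail to be a parity on any subcube of dimension $\log^5n$. At the other end, it can be strongly balanced up to size $n-O(n^{0.631})$ and survive the fixing of any 99% of its bits.

Our main theorem identifies the best possible exponent in this trade-off. It is $1-1/\alpha$, where $\alpha$ is the least number such that every Boolean function of degree $d$ can be made constant by fixing at most $d^\alpha$ bits. We do not determine $\alpha$ itself. The known bounds place $1-1/\alpha$ between $\gamma$ and $2/3$. Apart from the example on 105 bits, our constructions are probabilistic.

The closest earlier work is by O'Donnell, Sun, Tan, Wright and Zhao [18]. They show that the iterated sort function of Ambainis [2], which has degree $\sqrt n$, is constant only on affine subspaces of codimension $\Omega(n^{\log_43})$. That function is one of our ingredients, but it is constant on subcubes of dimension $n-o(n)$. Extractors of low degree *over $\mathbf F_2$* are known for affine subspaces [5] and for arbitrary small families of sources [1, 6]. They are random polynomials, an option which is unavailable over $\mathbf R$ because a random real polynomial is not Boolean. In the other direction, Iyer and Whitmeyer [9] prove limitations on affine dispersers of small real degree. We know of no earlier function of real degree $o(n)$ which is nonconstant on every subcube of dimension $n/3$.

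Our method also gives Ramsey graphs of low real rank. Beniamini, Linial and Shraibman [3] applied Boolean functions to random graphs and obtained, after complementation, graphs on $N$ vertices with logarithmic independence number and rank about $N^{2/3}$. We reduce the rank to $N^{o(1)}$, while keeping both cliques and independent sets as small as in a random graph. Bounded independence number is studied in [3, 13]. Pabbaraju [17] obtains rank $2^{O(\sqrt{\log N})}$ with the weaker guarantee that the chromatic number is $N^{\Omega(1)}$. Ramsey graphs are known to be far from having bounded rank [10, 11].

### 1.3 Organization

Section 2 contains definitions and facts about composition, and Section 3 gives the small counterexample. Section 4 develops our main tool, which converts a function that resists the fixing of a few bits into one that is nonconstant on every set in a prescribed family. Section 5 proves the trade-off. Section 6 treats Ramsey graphs and Fourier sparsity.

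## 2 Preliminaries

A Boolean function is a map $f:\{\pm1\}^n\to\{\pm1\}$. We write $f=\sum_S\hat f(S)x_S$ with $x_S=\prod_{i\in S}x_i$, and $\deg f$ is the degree of this real polynomial. A *parity* is any function $\pm x_S$, constants included. We identify $\{\pm1\}^n$ with $\mathbf F_2^n$ when we speak of affine subspaces. The number of bits fixed by a restriction $\rho$ is $|\rho|$. The average over a set $A$ is $\mathrm E_A$, and $\log$ is to base 2.

**Definition 1** *The* defect *of a Boolean function $f$ on $n$ bits is $\deg(f\cdot x_{[n]})$. For $2\le m\le n$, let $\Delta(n,m)$ be the least defect of a Boolean function on $n$ bits which is not a parity on any subcube of dimension $m$.*

Multiplication by $x_{[n]}$ complements every monomial. Hence $f$ has defect at most $d$ exactly when it is strongly balanced up to size $n-d$. Also, $f$ and $f\cdot x_{[n]}$ are parities on the same affine subspaces.

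We will use Bonami's inequality [4]: if $Z$ is a multilinear polynomial of degree $j$ in independent uniform signs and $q\ge2$, then $\|Z\|_q\le(q-1)^{j/2}\|Z\|_2$.

### 2.1 Composition and the exponent $\alpha$

Let $C_{\min}(g)$ be the least number of bits which must be fixed to make $g$ constant. The composition $g\circ g'$ applies $g$ to copies of $g'$ on disjoint blocks of variables, and $g^{\circ L}$ is the $L$-fold composition of $g$ with itself. The next fact is standard; see [18].

**Fact 2** *We have $\deg(g\circ g')\le\deg g\cdot\deg g'$ and $C_{\min}(g\circ g')\ge C_{\min}(g)\,C_{\min}(g')$.*

**Proof:** The first claim follows by substitution. A restriction of fewer than $C_{\min}(g)C_{\min}(g')$ bits makes fewer than $C_{\min}(g)$ copies of $g'$ constant. The other copies can take any pattern of values, so the composition remains nonconstant. $\square$

**Definition 3** *Let $\alpha$ be the supremum of $\log C_{\min}(g)/\log\deg g$ over Boolean functions $g$ of degree at least 2.*

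Boolean functions of degree at most 1 are constants or literals. Thus $C_{\min}(g)\le(\deg g)^\alpha$ holds for every $g$.

Ambainis's function is
$$\mathsf{Sort}(x)=\tfrac12(x_1x_2+x_2x_3+x_3x_4-x_1x_4).$$
The four terms in parentheses have product $-1$, so their sum is $\pm2$ and the function is Boolean. The iterate $\mathsf{Sort}^{\circ L}$ has $4^L$ variables and degree at most $2^L$. It is known that $3^L$ bits are needed to make it constant [18]. We show that comparably many are needed even to bias it.

**Proposition 4** *Every restriction $\rho$ satisfies $\big|\mathrm E[\mathsf{Sort}^{\circ L}|_\rho]\big|\le|\rho|/3^L$.*

**Proof:** We claim that $|\mathsf{Sort}(b)|\le\frac13\sum_i|b_i|$ for all $b\in[-1,1]^4$. First let $b\in\{-1,0,1\}^4$. The left side is 0 if at most one coordinate is nonzero, at most $1/2$ if exactly two are, and at most 1 in any case. So the claim holds at these points.

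For general $b$, let $z_i$ equal $\mathrm{sign}(b_i)$ with probability $|b_i|$ and 0 otherwise, independently. Multilinearity gives $\mathsf{Sort}(b)=\mathrm E[\mathsf{Sort}(z)]$, and the claim follows by averaging.

The mean of $\mathsf{Sort}^{\circ L}|_\rho$ is $\mathsf{Sort}$ evaluated at the means of its four blocks. Induction on $L$, starting from a single variable, finishes the proof. $\square$

**Fact 5** $\log3\le\alpha\le3$.

**Proof:** The lower bound is witnessed by $\mathsf{Sort}$. Midrijānis [14] proved that every Boolean function $g$ has a decision tree of depth at most $2(\deg g)^3$. Applied to $g^{\circ L}$, this and Fact 2 give $C_{\min}(g)^L\le2(\deg g)^{3L}$. Now let $L\to\infty$. $\square$

## 3 A counterexample on 105 bits

Any function of the syndrome of a Hamming code has degree at most about half its number of variables. Composing two such functions brings this ratio below one third.

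**Theorem 6** *There is a Boolean function on 105 bits which is strongly balanced up to size 73, and which does not become a parity under any restriction of at most 71 bits.*

**Proof:** Given $G:\mathbf F_2^r\to\mathbf F_2$, take one variable $x_v$ for each nonzero $v\in\mathbf F_2^r$, and put
$$s(x)=\sum_{v:\,x_v=-1}v,\qquad H_G(x)=(-1)^{G(s(x))}.$$
The function $H_G$ is a linear combination of the monomials $(-1)^{\langle a,s(x)\rangle}=\prod_{\langle a,v\rangle=1}x_v$, so its degree is at most $2^{r-1}$. On a subcube whose free variables are indexed by $U$, the map $s$ is an affine surjection onto a coset of the span of $U$.

Let $G_1=z_1z_2+z_3$ on $\mathbf F_2^3$. It is balanced and not affine, so it is not constant on any affine plane. Two distinct nonzero vectors span a plane. Hence at least 6 of the 7 bits must be fixed to make $H_{G_1}$ constant.

Let $G_2=z_1z_2+z_3z_4$ on $\mathbf F_2^4$. If it is affine on a coset of a subspace $W$, then its associated bilinear form vanishes on $W\times W$. That form is nondegenerate, so $\dim W\le2$. Four distinct nonzero vectors span at least three dimensions. Hence at least 12 of the 15 bits must be fixed to make $H_{G_2}$ a parity.

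Now $h=H_{G_2}\circ H_{G_1}$ has 105 variables and degree at most 32. A restriction $\rho$ of at most 71 bits makes at most 11 blocks constant. Every other block can be restricted further to a single literal. What remains is $H_{G_2}$ with at most 11 inputs fixed and some others negated, which is not a parity. Restrictions of parities are parities, so $h|_\rho$ is not a parity either. The function $h\cdot x_{[105]}$ has the stated properties. $\square$

Since $\frac23\cdot105=70$, the answer to Kalai's question is no.

## 4 From restrictions to arbitrary sets

Let $g$ be a function on $F$ bits for which $C_{\min}(g)$ is much larger than $\deg g$. Typically $F$ is much larger still, so $g$ is constant on enormous subcubes. We remove this loss by feeding $g$ random functions of small, overlapping sets of variables. On any large set of inputs, these functions will behave like independent uniform bits of which only a few have been fixed.

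The use of overlapping blocks follows Nisan and Wigderson [15] and Razborov's hardness condensation [19]. The greedy argument in Proposition 9 is the density-restoring argument from lifting theorems [7, 8].

Throughout this section $1\le d\le C\le F$ are integers, $F\ge2$, and $C\le n$.

### 4.1 Blocks and spread sets

**Proposition 7** *Let $u$ be an integer with $C\ln F\le u\le n$. There are sets $S_1,\dots,S_F\subseteq[n]$, each of size at most $2(n/C)\ln(e^2n/u)$, such that any $C$ of them together miss fewer than $u$ elements of $[n]$.*

**Proof:** Form each set from $w=\lfloor(n/C)\ln(e^2n/u)\rfloor+1$ independent uniform elements of $[n]$. This respects the size bound. The probability that some $C$ of the sets miss some $u$ elements is at most
$$F^C\binom nu(1-u/n)^{wC}\le(e^2n/u)^u\,e^{-uwC/n}<1.\qquad\square$$

Fix such sets, and write $x^{(j)}$ for the restriction of the string $x$ to $S_j$. Let $\kappa\ge1$.

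**Definition 8** *A nonempty set $B\subseteq\{\pm1\}^n$ is* spread with core $I\subseteq[F]$ *if the following conditions hold:*

- *$|I|<C$, and $x^{(j)}$ is constant on $B$ for each $j\in I$;*
- *for every $J\subseteq[F]\setminus I$ with $1\le|J|\le2d$, the tuple $(x^{(j)})_{j\in J}$ takes each value on at most a $\kappa^{-|J|}$ fraction of $B$.*

**Proposition 9** *Every $R\subseteq\{\pm1\}^n$ with $|R|\ge2^u\kappa^{3C}$ contains a spread set.*

**Proof:** Start with $B=R$ and $I=\emptyset$. While the second condition fails for some $J$ and some value, replace $B$ by the subset on which that value is taken, and add $J$ to $I$. At all times $|B|\ge|R|\kappa^{-|I|}$, and the blocks indexed by $I$ are constant on $B$.

Suppose that $|I|$ ever reaches $C$. At the first such moment $|I|<C+2d\le3C$, so $|B|\ge2^u$. But the points of $B$ agree outside a set of fewer than $u$ coordinates, which is impossible. So the process stops with $|I|<C$. $\square$

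### 4.2 Random functions of the blocks

Choose independent uniformly random functions $\phi_j:\{\pm1\}^{S_j}\to\{\pm1\}$, and set $y_j(x)=\phi_j(x^{(j)})$.

**Proposition 10** *Let $q\ge2$, $0<\epsilon\le1/2$ and $\kappa=16F^2q/\epsilon^2$. Let $B$ be spread with core $I$, and put $Z_J=\mathrm E_B\big[\prod_{j\in J}y_j\big]$. With probability at least $1-2^{-q}$,*
$$\sum_{J\subseteq[F]\setminus I,\ 1\le|J|\le2d}|Z_J|\le\epsilon.\tag{1}$$

**Proof:** Let $p_J$ be the distribution of $(x^{(j)})_{j\in J}$ for uniform $x\in B$. Then
$$Z_J=\sum_ap_J(a)\prod_{j\in J}\phi_j(a_j).$$
This is a multilinear polynomial of degree $|J|$ in independent signs, and different tuples $a$ give different monomials. Therefore $\|Z_J\|_2^2=\sum_ap_J(a)^2\le\kappa^{-|J|}$. Bonami's inequality gives
$$\|Z_J\|_q\le(q/\kappa)^{|J|/2}=\Big(\frac{\epsilon}{4F}\Big)^{|J|}.$$
There are at most $F^i$ sets $J$ of size $i$, so the sum in (1) has $q$-norm at most $\sum_{i\ge1}(\epsilon/4)^i\le\epsilon/2$. Apply Markov's inequality to its $q$th power. $\square$

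### 4.3 The transfer theorem

Inequality (1) controls only products of at most $2d$ of the $y_j$. This is enough for an outer function of degree $d$, even when $F$ is far larger than $n$.

**Theorem 11** *Let $g$ be a Boolean function on $F$ bits with $\deg g\le d\le C\le C_{\min}(g)$, and let $\theta=\max_{|\rho|<C}\big|\mathrm E[g|_\rho]\big|$. Let $\mathcal A$ be a nonempty family of at most $2^M$ subsets of $\{\pm1\}^n$, each of size at least $2^m$. Suppose that $M\ge n$, $0<\epsilon\le1/2$, and*
$$m\ge30\,C\log(FM/\epsilon).$$
*Then there is a Boolean function $h$ on $n$ bits with*
$$\deg h\le\frac{2dn}{C}\ln\frac{15n}{m}$$
*such that, for every $A\in\mathcal A$, the function $h$ is nonconstant on $A$ and $|\mathrm E_A[h]|\le\theta+2\epsilon$.*

**Proof:** Note that $M\ge n\ge m\ge30$. Put
$$\Lambda=\log(FM/\epsilon),\qquad u=\lceil m/2\rceil,\qquad q=3M,\qquad\kappa=16F^2q/\epsilon^2.$$
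Then $\log\kappa\le3\Lambda$ and $C\ln F\le u\le n$. Take the sets $S_j$ from Proposition 7, and let
$$h(x)=g(y_1(x),\dots,y_F(x)).$$
Each $y_j$ has degree at most $|S_j|$. The degree bound follows, since $2e^2<15$.

Before choosing the $\phi_j$, we divide each $A\in\mathcal A$ into pieces. We have
$$\log(1/\epsilon)+u+3C\log\kappa\le m/2+11C\Lambda\le m,$$
so $\epsilon|A|\ge2^u\kappa^{3C}$. By Proposition 9 we may remove spread sets from $A$, one after another, until fewer than $\epsilon|A|$ points remain. Every $A$ yields at least one piece. There are at most $2^{M+n}<2^q$ pieces altogether. By Proposition 10 we can therefore fix the $\phi_j$ so that (1) holds for all pieces.

Consider a piece $B$ with core $I$. The values $y_j$ for $j\in I$ are constant on $B$, and they define a restriction $\rho$ with $|\rho|<C$. Writing $g'=g|_\rho$, we have $h=g'(y)$ on $B$. The Fourier coefficients of $g'$ have absolute value at most 1. Hence (1) gives $\big|\mathrm E_B[h]-\mathrm E[g']\big|\le\epsilon$, and so $|\mathrm E_B[h]|\le\theta+\epsilon$. Averaging over the pieces and the leftover points gives the bound on $|\mathrm E_A[h]|$.

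Since $\theta$ may be very close to 1, nonconstancy needs a separate argument. Suppose that $h$ equals a constant $b$ on $B$. The polynomial $p=g'-b$ has degree at most $d$, and it is nonzero because $|\rho|<C_{\min}(g)$. Choose $T$ to maximize $|\hat p(T)|$. Since $p(y)$ vanishes on $B$,
$$0=\mathrm E_B\big[p(y)\,y_T\big]=\hat p(T)+\sum_{J\ne T}\hat p(J)\,Z_{J\triangle T}.$$
The sets $J\triangle T$ which contribute are distinct nonempty subsets of $[F]\setminus I$ of size at most $2d$. Thus (1) gives $|\hat p(T)|\le\epsilon|\hat p(T)|$, a contradiction. $\square$

## 5 The trade-off between defect and parity subcubes

We first apply Theorem 11 to the sort function. Recall that $\gamma=1-\log_32$.

**Theorem 12** *There is an absolute constant $K$ with the following property. Let $M\ge n$, $0<\epsilon\le1/2$, $\lambda=\log(1/\epsilon)\log(M/\epsilon)$, and $K\lambda\le m\le n$. For any family $\mathcal A$ of at most $2^M$ subsets of $\{\pm1\}^n$, each of size at least $2^m$, there is a Boolean function $h$ with*
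$$\deg h\le Kn\,(\lambda/m)^{\gamma}\log(2n/m)$$
*such that $|\mathrm E_A[h]|\le\epsilon$ for all $A\in\mathcal A$.*

**Proof:** We may assume that $\mathcal A$ is nonempty. Let $t=\lceil\log(2/\epsilon)\rceil$, so $t\le3\log(1/\epsilon)$. Let $L$ be the largest integer with
$$120\,t\,3^{L-1}\log(M/\epsilon)\le m.$$
Then $3^L>m/(360\lambda)$. If $K$ is large enough, we also have $L\ge3$ and $M\ge36$.

Let $g$ be the product of $t$ copies of $\mathsf{Sort}^{\circ L}$ on disjoint variables. Put $F=t4^L$, $d=t2^L$ and $C=t3^{L-1}$, so that $\deg g\le d\le C$. Suppose that $\rho$ fixes $s_i$ bits in the $i$th copy, with $\sum s_i<C$. By Proposition 4 and the AM–GM inequality,
$$\big|\mathrm E[g|_\rho]\big|\le\prod_{i=1}^t\frac{s_i}{3^L}\le3^{-t}\le\epsilon/2.$$
In particular $C\le C_{\min}(g)$.

We have $F\le9C^2\le9M^2$, and hence $\log(4FM/\epsilon)\le4\log(M/\epsilon)$. So Theorem 11 applies with $\epsilon/4$ in place of $\epsilon$, and gives bias at most $\epsilon$. The degree bound follows from $d/C=3\cdot(3^L)^{-\gamma}\le3(360\lambda/m)^\gamma$. $\square$

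**Corollary 13** *For every $a\ge2$ there is a constant $K_a$ with the following property. If $n\ge2$ and $K_a\log^2n\le m\le n$, then some Boolean function $f$ on $n$ bits has defect at most*
$$K_a\,n\,\big((\log^2n)/m\big)^{\gamma}\log(2n/m)$$
*and satisfies $|\mathrm E_V[f\psi]|\le n^{-a}$ for every affine subspace $V$ of dimension $m$ and every Boolean function $\psi$ computed by at most $n^a$ binary gates.*

**Proof:** Put $\epsilon=n^{-a}/2$. For each $V$ and $\psi$, split $V$ into two sets according to the value of $\psi\cdot x_{[n]}$. Let $\mathcal A$ consist of all these sets which have size at least $\epsilon2^m$. This size is at least $2^{m/2}$ when $K_a$ is large, and $\log|\mathcal A|\le n^{O(a)}$. Take $h$ from Theorem 12 and let $f=h\cdot x_{[n]}$. The parts of $V$ which belong to $\mathcal A$ contribute at most $\epsilon$ to $|\mathrm E_V[f\psi]|$. At most one part was discarded, and it also contributes at most $\epsilon$. $\square$

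For $m=\lceil\log^5n\rceil$ the defect is $O(n(\log n)^{1-3\gamma})$, which is $o(n)$. For $m=\Omega(n)$ it is $O(n^{0.631})$.

Next we show that a sufficiently small defect does force a large parity subcube. The proof uses the usual formula for Fourier weight under a random restriction [12].

**Theorem 14** *Let $1\le m\le n/2$. If a Boolean function $f$ on $n$ bits has defect at most $\frac1{44}\,n\,m^{1/\alpha-1}$, then $f=\pm x_{[n]}$ on some subcube of dimension $m$.*

**Proof:** Let $h=f\cdot x_{[n]}$ have degree $d$, and put $\mu=2md/n$. Let $\rho$ leave a uniformly random set $U$ of $2m$ variables free and assign the others uniformly. For $j\ge1$, the expected Fourier weight of $h|_\rho$ at level $j$ is
$$\sum_S\hat h(S)^2\Pr\big[|S\cap U|=j\big]\le\binom dj\Big(\frac{2m}n\Big)^j\le\Big(\frac{e\mu}j\Big)^j.$$

A Boolean function of degree exactly $j$ has weight at least $4^{-j}$ at level $j$. Indeed, the coefficient of a monomial of top degree is unchanged when all other variables are fixed, so it is a multiple of $2^{-j}$. Therefore
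$$\Pr[\deg(h|_\rho)=j]\le(4e\mu/j)^j.$$
This is less than $2^{-j}$ whenever $j>22\mu$. Summing over such $j$, we find a $\rho$ with $\deg(h|_\rho)\le22\mu\le m^{1/\alpha}$.

By the definition of $\alpha$, fixing at most $m$ further bits makes $h|_\rho$ constant. At least $m$ variables remain free. $\square$

Theorem 11 accepts any outer function, so it can match the exponent in this bound. This gives our main result.

**Theorem 15** *For every $\eta>0$ there is a constant $c$ such that, for all large $n$ and all $m$ with $(\log n)^c\le m\le n/2$,*
$$\tfrac1{44}\,n\,m^{1/\alpha-1}\ \le\ \Delta(n,m)\ \le\ n\,m^{1/\alpha-1+\eta}.$$
*The upper bound is achieved by a function which is not a parity on any affine subspace of dimension $m$.*

**Proof:** The lower bound is Theorem 14.

Since $\alpha>1$, we can choose a function $g_0$ on $F_0$ bits, with degree $d_0\ge2$ and $C_{\min}(g_0)=C_0\ge d_0$, such that
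$$\beta:=\frac{\log d_0}{\log C_0}\le\frac1\alpha+\frac\eta2.$$
Put $a=\log F_0+3$ and $c=2+4/\eta$. Let $L$ be the largest integer with $30\,a\,C_0^L\log n\le m-1$. For large $n$ we have $L\ge1$.

We apply Theorem 11 to $g_0^{\circ L}$, with $F=F_0^L$, $C=C_0^L$ and $d=d_0^L=C^\beta$, as Fact 2 permits. Let $\mathcal A$ be the family of all affine subspaces of dimension $m-1$, and take $M=n^2$ and $\epsilon=1/2$. Since $2^L\le C\le n$, we have $\log(FM/\epsilon)\le a\log n$. So the hypothesis of the theorem holds with $m-1$ in place of $m$.

By the choice of $L$ we have $C=\Omega(m/\log n)$, with a constant depending on $\eta$. The resulting function $h$ therefore has degree
$$O\big(C^{\beta-1}n\log n\big)=O\big(n\,m^{\beta-1}\log^2n\big).$$
Since $m^{\eta/2}\ge(\log n)^{2+\eta}$, this is at most $n\,m^{1/\alpha-1+\eta}$ for large $n$.

If $h$ were a parity on an affine subspace of dimension $m$, it would be constant on one of dimension $m-1$, which Theorem 11 excludes. Take $f=h\cdot x_{[n]}$. $\square$

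Setting $m=\lceil n/3\rceil$ locates the point at which Kalai's statement stops being true. The least defect of a function which survives the fixing of any two thirds of its bits is $n^{1/\alpha+o(1)}$.

## 6 Variants of the problem

Low degree forced each inner function $\phi_j$ to read only a few coordinates. If we measure complexity by rank or by Fourier sparsity, then $\phi_j$ may read a short hash of the whole input. The trade-off then disappears, and we can match the parameters of a random object.

### 6.1 Ramsey graphs of low rank

As in [3], we apply a Boolean function entrywise to random graphs. Here the vertices form a random code, and the analysis rests on Proposition 4.

**Theorem 16** *For all large $N$ there is a graph on $N$ vertices whose cliques and independent sets have size at most $(2+o(1))\log N$, and whose adjacency matrix has real rank at most*
$$2^{O((\log N)^{\log_32}(\log\log N)^2)}.$$

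**Proof:** Let $\epsilon=1/\log\log N$ and $k=\lceil2\log N/(1-3\epsilon)\rceil+1$. Let $L$ be least with $\epsilon3^L\ge\log N$. Put $g=\mathsf{Sort}^{\circ L}$, $F=4^L$ and $Q=2k^2F$.

*The code.* Give each vertex $v\in[N]$ an independent uniform word $c(v)\in[Q]^F$. For a set $W$ of $k$ vertices, call $(v,j)\in W\times[F]$ a *repeat* if $c_j(v)=c_j(v')$ for some $v'<v$ in $W$. Reveal the words in increasing order of the vertices. Any $R$ specified pairs are then all repeats with probability at most $(k/Q)^R$. Hence $W$ has at least $R$ repeats with probability at most
$$(kF)^R(k/Q)^R=2^{-R}.$$
For $R=\lceil\epsilon k3^L\rceil$ this is at most $N^{-k}$. Since $\binom Nk<N^k$, we can fix the words so that every $W$ has fewer than $\epsilon k3^L$ repeats.

*The graph.* For $j\in[F]$, let $\phi_j$ be a symmetric $Q\times Q$ sign matrix with ones on the diagonal. Choose all entries above the diagonals independently and uniformly. Put
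$$\sigma(u,v)=g\big(\phi_1(c_1(u),c_1(v)),\dots,\phi_F(c_F(u),c_F(v))\big).$$
Since $g(1,\dots,1)=1$, the matrix with entries $(1-\sigma(u,v))/2$ is the adjacency matrix of a simple graph.

*The rank.* A monomial of $g$ of degree $i$ contributes a matrix with at most $Q^i$ distinct rows. So $\sigma$ has rank at most
$$\sum_{i\le2^L}(FQ)^i\le(1+FQ)^{2^L}.$$
We have $2^L\le(3\log N/\epsilon)^{\log_32}$ and $\log(FQ)=O(\log\log N)$, which gives the stated bound.

*Cliques and independent sets.* Fix $W$, and let $r_v$ count the repeats $(v,j)$ at the vertex $v$. For a pair $\{u,v\}\subseteq W$, call $j$ *fresh* if neither $(u,j)$ nor $(v,j)$ is a repeat. In that case $c_j(u)\ne c_j(v)$. Moreover, any other pair in $W$ which uses the same entry of $\phi_j$ can be written as $\{u',v'\}$ with $u'\ge u$ and $v'\ge v$, so $u'+v'>u+v$.

List the pairs in nondecreasing order of $u+v$. The fresh entries of a pair are not used by any earlier pair. If we condition on all other entries, then $\sigma(u,v)$ is the value of $g$ at a uniform input with at most $r_u+r_v$ bits fixed. By Proposition 4, the probability that $\sigma$ takes a given value on all pairs of $W$ is at most
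$$\prod_{\{u,v\}}\frac12\Big(1+\frac{r_u+r_v}{3^L}\Big)\le2^{-\binom k2}e^{\epsilon k(k-1)}\le2^{-(1-3\epsilon)\binom k2}\le N^{-k}.$$
There are $2\binom Nk<N^k$ choices of the set and the value. Hence some choice of the $\phi_j$ leaves no clique or independent set of size $k$. $\square$

These graphs have chromatic number at least $N/k$, and a $b$-bit communication protocol for adjacency gives a coloring with $2^b$ colors. So the log-rank conjecture would imply that the exponent $\log_32$ cannot be replaced by $o(1)$.

### 6.2 Affine extractors with sparse spectrum

**Theorem 17** *Fix $0<\epsilon\le1/2$. For all large $n$ there is a Boolean function $h$ on $n$ bits, with at most $2^{O(n^{\log_32}\log n)}$ nonzero Fourier coefficients, such that $|\mathrm E_V[h]|\le\epsilon$ for every affine subspace $V$ of dimension*
$$m=\lceil\log n+\log\log n+2\log(1/\epsilon)\rceil+4.$$

**Proof:** Let $L$ be least with $3^L\ge2n/\epsilon$. Put $F=4^L$ and $w=2m+2L+1$, and choose independent uniform linear maps $P_1,\dots,P_F:\mathbf F_2^n\to\mathbf F_2^w$.

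On a given linear subspace of dimension $m$, each map fails to be injective with probability at most $2^{m-w}$. So at least $n$ of them fail with probability at most $(F2^{m-w})^n=2^{-(m+1)n}$. There are at most $2^{mn}$ such subspaces. We can therefore fix the maps so that fewer than $n$ of them fail on each subspace.

Choose independent uniform functions $\phi_j:\mathbf F_2^w\to\{\pm1\}$, and let
$$h(x)=\mathsf{Sort}^{\circ L}\big(\phi_1(P_1x),\dots,\phi_F(P_Fx)\big).$$
Each $\phi_j\circ P_j$ has at most $2^w$ nonzero Fourier coefficients. Hence $h$ has at most $(1+F2^w)^{2^L}$, which is the stated bound.

Fix $V$, and condition on those $\phi_j$ for which $P_j$ is not injective on $V$. The values $h(x)$ for $x\in V$ are now independent. By Proposition 4, each has mean at most $n/3^L\le\epsilon/2$ in absolute value. Hoeffding's inequality gives
$$\Pr\big[|\mathrm E_V[h]|>\epsilon\big]\le2e^{-2^m\epsilon^2/8}\le2e^{-2n\log n}.$$
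A union bound over the at most $2^{(m+1)n}$ choices of $V$ completes the proof. $\square$

The functions of [18] have comparable sparsity for a given codimension, but their codimension is a vanishing fraction of the number of variables. In Theorem 17 it is $n-(1+o(1))\log n$.

## 7 Conclusion

Strong balance forces low degree over $\mathbf F_2$, but even defect $o(n)$ does not force a parity subcube of more than polylogarithmic dimension. Thus a junta learner which looks for a restriction to a parity may have to guess almost all of the relevant variables. This rules out one approach; it is not a lower bound for learning. Indeed, $k$-juntas of defect $o(k)$ on their relevant variables are learned in time $n^{o(k)}\cdot\mathrm{poly}(2^k,n)$ by the $\mathbf F_2$-based algorithm of [16].

Theorem 15 reduces the exponent of the trade-off to a single constant.

**Question:** *Is $\alpha=\log_23$?*

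By Theorem 15, one finite function with $C_{\min}(g)>(\deg g)^{\log_23}$ would improve the exponent throughout the range of that theorem. We also do not know whether defect $o(n)$ is compatible with having no parity subcube of dimension $O(\log n)$, or how to construct the functions of Corollary 13 explicitly.
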